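# A Short Consistency Proof for Dendrogram Model Selection in Softmax-Gated Multinomial-Logistic Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The dendrogram selection criterion (DSC) estimates the number of experts from one over-specified fit. Tran et al. (2026) prove its consistency for softmax-gated multinomial-logistic mixtures of experts, assuming convergence rates along the dendrogram. We give a much shorter proof from a weaker assumption. It rests on a deterministic fact: a merge changes the average log-likelihood by at most a constant times its height. The only other tools are compactness and Markov's inequality. We then derive the assumption directly for almost every true parameter, when the scores are affine and fewer than twice the true number of experts are fitted. For higher polynomial degrees we derive it for the recommended tuning $\omega_N=\log N$. Three counterexamples show that consistency can fail when any one of these restrictions is dropped.

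## 1. Introduction

### 1.1 Mixture of Experts Models

A mixture of experts averages several predictors with weights that depend on the input (Jacobs et al., 1991). In the softmax-gated multinomial-logistic model (SGMLMoE), both the weights and the predictors are softmax functions of polynomial scores. The true number $K_0$ of experts is usually unknown, so one fits $K\ge K_0$ of them. Nguyen et al. (2024) study parameter estimation in this setting.

### 1.2 Model Selection by Dendrograms

D. Do et al. (2024) proposed merging the atoms of an over-specified mixture two at a time, and choosing a level of the resulting tree from its heights and likelihoods. T. H. Do et al. (2026) extended the method to Gaussian experts, and Tran et al. (2026) to SGMLMoE. The statistical theory of the last paper culminates in its Theorem 7, the consistency of DSC. This is the theorem we reprove. Their optimization algorithm is independent of it and is not discussed here.

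The consistency proofs known to us share one route. An inverse bound turns a density rate into a parameter rate, and a monotonicity theorem carries that rate down the tree. The lower levels are compared with the dendrogram of the truth. A further theorem then controls the likelihood at each level.

### 1.3 Contributions and Paper Organization

We compare consecutive levels of the fitted tree with each other. Small heights force nearly equal likelihoods, which handles the levels above $K_0$. A drop in likelihood forces a large height, which handles level $K_0$. This proves Theorem 1, which contains Theorem 7 of Tran et al.

Their Theorem 7 takes the rates of their Theorem 5 as a hypothesis. Some such hypothesis is necessary, because DSC can be inconsistent without it (Proposition 1). We therefore also prove the one rate we need, under explicit conditions on the model (Theorem 2). No result of Tran et al. is used.

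**Organization.** Section 2 defines the model and the criterion, and Section 3 states the results. Appendix A contains the proofs, with the whole proof of Theorem 1 in A.2–A.4. Appendix B contains the counterexamples.

## 2. Preliminaries

**SGMLMoE Models.** The covariate $X$ has compact support $\mathbb X\subset\mathbb R^P$, and the response $Y$ lies in $[M]=\{1,\dots,M\}$. For a degree $D\ge1$, put $\hat x=(x_p^d)_{p\in[P],\,d\in[D]}$.

An atom has a weight $\pi>0$ and a location $\eta=(a,(c_m,b_m)_{m<M})$. Its gate slope is $a$. Its logits are $v_{\eta,m}(x)=c_m+b_m^\top\hat x$ for $m<M$, and $v_{\eta,M}=0$. Let $f$ be the softmax map. For $G=\sum_i\pi_i\delta_{\eta_i}$, define
$$
u_\eta(x)=e^{a^\top\hat x}f(v_\eta(x)),\qquad U_G=\sum_i\pi_iu_{\eta_i},\qquad Z_G=\sum_i\pi_ie^{a_i^\top\hat x}.
$$
The vector of class probabilities is $s_G=U_G/Z_G$.

The data are $N\ge2$ independent copies of $(X,Y)$ with conditional law $s_0=s_{G_0}$, where $G_0=\sum_{k\le K_0}\pi_k^0\delta_{\eta_k^0}$ and $(\pi^0_{K_0},a^0_{K_0})=(1,0)$. Here $K_0\ge2$ is the true order, meaning that no measure with fewer atoms has law $s_0$.

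**Maximum Likelihood Estimator.** Put
$$
\ell_N(G)=\frac1N\sum_{n=1}^N\log s_G(Y_n\mid X_n),\qquad H^2(G)=1-\mathbb E\sum_{m=1}^M\sqrt{s_G(m\mid X)\,s_0(m\mid X)}.
$$
Thus $H(G)$ is the Hellinger distance to the truth. As in Tran et al., $\widehat G_N$ maximizes $\ell_N$ over measures with at most $K$ atoms whose pairs $(\log\pi_i,\eta_i)$ lie in a compact set $\mathbb T$. This class contains $G_0$. Our theorems use maximality only through
$$
\ell_N(\widehat G_N)\ge\ell_N(G_0).\tag{1}
$$
A fit with fewer than $K$ atoms is padded by splitting one atom into equal copies.

**Dendrogram and DSC.** The dissimilarity of two atoms is
$$
\mathrm d_{ij}=\frac{\pi_i\pi_j}{\pi_i+\pi_j}\|\eta_i-\eta_j\|^2.
$$
Merging them gives one atom of weight $\pi_*=\pi_i+\pi_j$ at $\eta_*=(\pi_i\eta_i+\pi_j\eta_j)/\pi_*$. Start from $\widehat G_N^{(K)}=\widehat G_N$, and obtain $\widehat G_N^{(\kappa-1)}$ by merging a least dissimilar pair of $\widehat G_N^{(\kappa)}$. That least dissimilarity is the height $h_N^{(\kappa)}$. With $\ell_N^{(\kappa)}=\ell_N(\widehat G_N^{(\kappa)})$, set
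$$
\mathrm{DSC}_N^{(\kappa)}=-\big(h_N^{(\kappa)}+\omega_N\ell_N^{(\kappa)}\big),\qquad \widehat K_N\in\arg\min_{2\le\kappa\le K}\mathrm{DSC}_N^{(\kappa)}.
$$

**Notation.** The total over-fitted height is $S_N=\sum_{\kappa>K_0}h_N^{(\kappa)}$. Let $\mathcal G_\kappa$ be the compact set of lists of $\kappa$ atoms with $\pi_i\in[1/B,B]$ and $\|\eta_i\|\le B$, and let $\mathcal G=\bigcup_{\kappa\le K}\mathcal G_\kappa$. Fix $B$ so large that $\mathcal G$ contains every level of every possible fit. Constants $c,C>0$ may change from line to line, and depend on neither $N$ nor the data.

## 3. Sweep-free Model Selection for SGMLMoE

### 3.1 Likelihood along the Path

**Lemma 1 (Cost of a merge).** *For every sample and every $2\le\kappa\le K$,*
$$
\sup_{x\in\mathbb X,\,m\in[M]}\Big|\log s_{\widehat G_N^{(\kappa)}}(m\mid x)-\log s_{\widehat G_N^{(\kappa-1)}}(m\mid x)\Big|\le Ch_N^{(\kappa)}.
$$
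*In particular, $|\ell_N^{(\kappa)}-\ell_N^{(\kappa-1)}|\le Ch_N^{(\kappa)}$.*

**Lemma 2 (Cost of a wrong law).** *With probability at least $1-1/N$,*
$$
\ell_N(G)-\ell_N(G_0)\le-2H^2(G)+C\,\frac{\log N}{N}\qquad\text{for all }G\in\mathcal G.
$$

### 3.2 Consistency of DSC

**Theorem 1 (Consistency).** *If $\omega_N\to\infty$ and $\omega_NS_N\to0$ in probability, then $\mathbb P(\widehat K_N=K_0)\to1$.*

**Relation to the Original Statement.** Theorem 7 of Tran et al. assumes $1\ll\omega_N\ll(N/\log N)^{1/4}$, a local inequality called Condition K, and the three rates in their Theorem 5. One of these rates is $h_N^{(\kappa)}=O_{\mathbb P}(\sqrt{\log N/N})$ for $\kappa>K_0$, which gives $\omega_NS_N\to0$. So Theorem 1 implies their theorem for all $K,K_0,M,P,D$. It dispenses with Condition K and the other two rates, and it allows $\omega_N\ll(N/\log N)^{1/2}$.

### 3.3 Finite-sample Rates along the Dendrogram

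**Condition G (generic slopes).** The set $\mathbb X$ has positive Lebesgue measure, and the vectors $a_k^0$ ($k<K_0$) and $b^0_{km}$ ($k\le K_0$, $m<M$) are linearly independent over $\mathbb Q$.

The requirement on the slopes holds outside a Lebesgue-null set, even when $P=D=1$.

**Voronoi Loss.** Rescaling all weights, or translating all gate slopes, leaves $s_G$ unchanged. Let $\widetilde G$ be the version of $G$ for which $\sum_i\pi_i$ and $\sum_i\pi_ia_i$ agree with those of $G_0$. Assign each atom of $\widetilde G$ to a nearest true atom. This gives cells $\mathbb V_k$, and we put $\Delta_i=\eta_i-\eta_k^0$ for $i\in\mathbb V_k$. We use the loss of D. Do et al. (2024, eq. (6)), evaluated at $\widetilde G$:
$$
\mathcal D(G)=\sum_{k\le K_0}\Big(\Big|\sum_{i\in\mathbb V_k}\pi_i-\pi_k^0\Big|+\Big\|\sum_{i\in\mathbb V_k}\pi_i\Delta_i\Big\|+\sum_{i\in\mathbb V_k}\pi_i\|\Delta_i\|^2\Big).
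$$
Up to a constant, it dominates the Voronoi loss of Tran et al. at $\widetilde G$.

**Theorem 2 (Height and Voronoi rates).** *Assume Condition G and $K<2K_0$. There is $\rho>0$, with $\rho=1/2$ when $D=1$, such that with probability at least $1-1/N$,*
$$
S_N\le C(\log N/N)^\rho.
$$
*When $D=1$, on the same event $\mathcal D(\widehat G_N^{(\kappa)})\le C\sqrt{\log N/N}$ for $K_0\le\kappa\le K$.*

Under these conditions, DSC is therefore consistent whenever $1\ll\omega_N\ll(N/\log N)^\rho$. This covers the entire original range when $D=1$, and covers $\omega_N=\log N$ for every $D$.

**Proposition 1 (The hypothesis cannot be omitted).** *In each of the following cases there are a truth $G_0$, a compact $\mathbb T$, a sequence $1\ll\omega_N\ll(N/\log N)^{1/4}$ and a maximum likelihood estimator for which DSC is inconsistent:*

*(a) $D=1$, Condition G holds, and $K=2K_0$;*

*(b) $D=1$, $K<2K_0$, and the slopes are not generic;*

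*(c) $D=2$, Condition G holds, and $K<2K_0$. In this case every choice of maximizer fails.*

By Theorem 1, the rates asserted in Theorem 5 of Tran et al. also fail in these examples.

**Conclusion and Perspectives.** Consistency of DSC needs only that the over-fitted heights be $o_{\mathbb P}(1/\omega_N)$. We have not determined the best $\rho$ for $D\ge2$. Our counterexamples use non-convex compact sets $\mathbb T$, which the original setting allows, and we do not settle whether DSC also fails when $\mathbb T$ is a box.

## References

Bierstone, E. and Milman, P. D. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5–42, 1988.

Chen, J. Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23, 221–233, 1995.

Do, D., Do, L., McKinley, S. A., Terhorst, J. and Nguyen, X. Dendrogram of mixing measures: Hierarchical clustering and model selection for finite mixture models. arXiv:2403.01684, 2024.

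Do, T. H., Mai, T. N., Nguyen, T., Ho, N., Nguyen, B. T. and Drovandi, C. Dendrograms of mixing measures for softmax-gated Gaussian mixture of experts: Consistency without model sweeps. *AISTATS*, 2026. arXiv:2510.12744.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. Adaptive mixtures of local experts. *Neural Computation* 3, 79–87, 1991.

Nguyen, H., Akbarian, P., Nguyen, T. and Ho, N. A general theory for softmax gating multinomial logistic mixture of experts. *ICML*, 2024. arXiv:2310.14188.

Sussmann, H. J. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 589–593, 1992.

Tran, T., Nguyen, T., Bashar, M. A., Ho, N., Nayak, R. and Drovandi, C. Fast model selection and stable optimization for softmax-gated multinomial-logistic mixture of experts models. arXiv:2602.07997, 2026.

Ward, J. H. Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.* 58, 236–244, 1963.

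Wong, W. H. and Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362, 1995.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007, 2020.

Zhang, Y. and Zhang, Q. Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265, 2026.

## Appendix A. Proofs of Main Results

### A.1 Technical Contributions

The simplification comes from using Lemma 1 in both directions. The table compares the two proofs.

| Task | Tran et al. (2026) | This paper |
|---|---|---|
| Likelihood at levels $\kappa\ge K_0$ | Wasserstein–Hellinger comparison, bracketing entropy, an empirical-process inequality, Condition K | Lemma 1 |
| Height at level $K_0$ | Convergence to the true dendrogram | Lemma 1 |
| Under-fitted likelihoods and the density rate | A uniform law of large numbers and a quoted rate | Lemma 2 |
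| Carrying the rate down the tree | Voronoi monotonicity theorem | Pigeonhole principle and Lemma 1 |
| Identifiability and linear independence | Invoked without proof | Proved in Lemmas 3–5, and needed only for Theorem 2 |

Several ingredients are classical. The variance identity in Lemma 1 is the one behind Ward's (1963) linkage. D. Do et al. (2024, Proposition 3) identify the same quantity as a squared Wasserstein distance. Lemma 2 is an elementary case of the Hellinger likelihood-ratio bound (see Wong and Shen, 1995). Lemma 3(b) is due to Sussmann (1992). Lemma 5 begins with the normalized Taylor expansion of Chen (1995), Nguyen et al. (2024) and D. Do et al. (2024).

### A.2 Proof of Lemma 1

Let $G'$ arise from $G$ by merging atoms $i$ and $j$. Expand $u_{\eta_i}$ and $u_{\eta_j}$ about $\eta_*$. In $U_G-U_{G'}$ the constant terms cancel, and so do the linear terms, because $\eta_*$ is the barycenter. The second derivatives of $u_\eta(x)$ are bounded for $\|\eta\|\le B$ and $x\in\mathbb X$. Hence
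$$
\|U_G-U_{G'}\|_\infty\le C\big(\pi_i\|\eta_i-\eta_*\|^2+\pi_j\|\eta_j-\eta_*\|^2\big)=C\,\mathrm d_{ij}.
$$
The same bound holds for $Z$, which is the sum of the entries of $U$. All these entries are bounded away from zero, so we may take logarithms. ∎

### A.3 Proof of Lemma 2

Put $R(G)=\ell_N(G)-\ell_N(G_0)+2H^2(G)$. For fixed $G$, independence gives
$$
\mathbb E\,e^{NR(G)/2}=\big(1-H^2(G)\big)^Ne^{NH^2(G)}\le1.
$$
Take $1/N$-nets of the sets $\mathcal G_\kappa$, with at most $N^q$ points in total for a constant $q$. By Markov's inequality and a union bound, with probability at least $1-1/N$ we have $R\le2(q+1)\log N/N$ at all these points. On each $\mathcal G_\kappa$, the function $R$ is Lipschitz with a deterministic constant. Passing from the nets to $\mathcal G$ therefore costs at most $C/N$. ∎

### A.4 Proof of Theorem 1

Summing Lemma 1 gives
$$
|\ell_N^{(\kappa)}-\ell_N^{(K_0)}|\le CS_N\qquad(K_0\le\kappa\le K).\tag{2}
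$$

**Step 1: Levels below $K_0$.** Let $\tau$ be the minimum of $H^2$ on $\bigcup_{\kappa<K_0}\mathcal G_\kappa$. It is positive, by compactness and the minimality of $K_0$. By (1), (2) and Lemma 2, with probability tending to one,
$$
\ell_N^{(K_0)}-\ell_N^{(\kappa)}\ge2\tau-CS_N-C\frac{\log N}N\ge\tau\qquad(1\le\kappa<K_0).\tag{3}
$$
Heights are bounded, so for $2\le\kappa<K_0$,
$$
\mathrm{DSC}_N^{(\kappa)}-\mathrm{DSC}_N^{(K_0)}\ge\omega_N\tau-C.
$$

**Step 2: Levels above $K_0$.** Lemma 1 and (3) with $\kappa=K_0-1$ give $h_N^{(K_0)}\ge\tau/C$. By (2), for $\kappa>K_0$,
$$
\mathrm{DSC}_N^{(\kappa)}-\mathrm{DSC}_N^{(K_0)}\ge\tau/C-(1+C\omega_N)S_N.
$$

Both lower bounds are positive with probability tending to one. On that event $K_0$ is the unique minimizer. ∎

### A.5 Proof of Theorem 2

Assume Condition G and $K<2K_0$ throughout. Condition G lets us treat the true gate scores and logits as independent variables. The identities in $x$ below are analytic, so they extend from $\mathbb X$ to $\mathbb R^P$. Write $\sigma(t)=1/(1+e^{-t})$.

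**Lemma 3 (Independence).**

*(a) The functions $e^{\lambda^\top\hat x}$, $\lambda\in\mathbb R^{PD}$, are linearly independent over the polynomials in $x$. Consequently, if $\lambda_1,\dots,\lambda_n$ are independent over $\mathbb Q$, a rational identity in $x$ and the $e^{\lambda_j^\top\hat x}$ remains true when the $\lambda_j^\top\hat x$ are replaced by free variables.*

*(b) If $L_1,\dots,L_n$ are nonconstant affine functions with $L_i\ne\pm L_j$ for $i\ne j$, then $1,\sigma(L_1),\dots,\sigma(L_n)$ are linearly independent.*

*Proof.* (a) Restrict a nontrivial relation to a generic ray from the origin. The exponents become distinct polynomials without constant term, so one summand dominates at infinity, a contradiction. For the consequence, clear denominators and note that distinct monomials in the $e^{\lambda_j^\top\hat x}$ have distinct exponents.

(b) Restrict to a generic line and use $\sigma(-t)=1-\sigma(t)$. We may then assume $L_j=b_jt+c_j$, with $b_j>0$ and distinct pairs $(b_j,c_j)$. Among the terms present in a relation, take one with largest $b_j$. No other term has a pole at $t=(\pi\sqrt{-1}-c_j)/b_j$, a contradiction. ∎

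**Lemma 4 (Identifiability).** *If $G$ has fewer than $2K_0$ atoms and $s_G=s_0$, then $\widetilde G=G_0$ as measures.*

*Proof.* **Step 1: Free variables.** Extend the true slopes to a basis of the rational span of all slopes in $G$ and $G_0$. Divide the basis by an integer so that all slopes have integer coordinates, and apply Lemma 3(a). The identity $s_G=s_0$ becomes
$$
\sum_i\gamma_if(A_i)=\sum_k\gamma_k^0f(v_k).\tag{4}
$$
Its free variables are the true gate scores $g=(g_k)_{k<K_0}$, the true logits $v=(v_{km})_{k\le K_0,\,m<M}$, and possibly further variables $z$. Here $\gamma^0$ is the softmax of $(g,0)$. The fitted gate $\gamma$ is a softmax of affine functions of $(g,v,z)$, and the fitted logits $A_{im}$ are affine too.

Translate the variables to infinity in a fixed direction. Each softmax converges to the softmax over those indices whose slope in that direction is largest. So (4) keeps its form, with some atoms and some classes deleted. We use this in two ways.

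(i) If $\gamma$ depends on a variable, sending that variable to $+\infty$ and to $-\infty$ leaves two disjoint sets of atoms.

(ii) Given classes $m\ne m'$, raise both equally, relative to all other classes, in every true expert. In the limit the right side vanishes outside $\{m,m'\}$. By positivity, so does each surviving fitted expert. Entry $m$ then reads
$$
\sum_i\gamma_i\varphi_i=\sum_k\gamma_k^0\sigma(t_k),\qquad t_k=v_{km}-v_{km'},\qquad\varphi_i\in\{0,\,1,\,\sigma(A_{im}-A_{im'})\}.\tag{5}
$$

**Step 2: Counting atoms.** Take $m'=M$. We claim that an identity of the form (5), with $n<K_0$ of the $t_k$ free and the rest equal to $\pm\infty$, needs at least $n+1$ atoms.

We use induction, the case $n=0$ being trivial. If $\gamma$ depends on a free $t_k$, then (i) and the induction hypothesis give at least $2n\ge n+1$ atoms.

Otherwise, fix all variables except the free $t_k$. By Lemma 3(b), for each free $t_k$,
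$$
\gamma_k^0=\sum_{i:\,\varphi_i=\sigma(t_k)}\gamma_i-\sum_{i:\,\varphi_i=\sigma(-t_k)}\gamma_i.\tag{6}
$$
So each free $t_k$ needs its own atom. If there were no further atom, the total gate weight would be a sum of only $n$ of the $\gamma_k^0$, which is less than one. This proves the claim.

**Step 3: The gate depends only on $g$.** Suppose $\gamma$ depends on some $v_{km}$. Apply (i), and then apply (ii) with the classes $m,M$ to both limits. We obtain two disjoint sets of atoms, each satisfying Step 2 with $n=K_0-1$. This requires $2K_0$ atoms, a contradiction. Dependence on a coordinate of $z$ is excluded in the same way, after also sending $t_1\to\infty$.

**Step 4: Matching the atoms.** By Step 3, operation (ii) deletes no atom, and (6) holds for each fixed $g$, with the $\varphi_i$ viewed as functions of $(v,z)$. Both gates sum to one, so every $\varphi_i$ equals some $\sigma(t_k)$.

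Taking $m'=M$ gives $A_{im}=v_{km}$, where $k$ might depend on $i$ and $m$. The remaining pairs $m,m'$ show that it does not depend on $m$. It does not depend on $g$ either, since $A_{im}$ is affine. Thus the atoms split into sets $I_k$, with $A_i=v_k$ for $i\in I_k$ and $\sum_{i\in I_k}\gamma_i=\gamma_k^0$.

Returning to $x$, the atoms in $I_k$ have the $k$th true expert, and
$$
\sum_{i\in I_k}\pi_ie^{a_i^\top\hat x}=\frac{Z_G}{Z_{G_0}}\,\pi_k^0e^{a_k^{0\top}\hat x}.
$$
Some $I_k$ is a singleton, so $Z_G/Z_{G_0}=ce^{\lambda^\top\hat x}$ for some $c$ and $\lambda$. Lemma 3(a) now gives, for every $k$, that $a_i=a_k^0+\lambda$ on $I_k$ and $\sum_{i\in I_k}\pi_i=c\pi_k^0$. ∎

**Lemma 5 (Inverse bound).** *The inequalities*
$$
\mathcal D(G)\le C\,\mathbb E\|s_G(\cdot\mid X)-s_0(\cdot\mid X)\|_1\le C'H(G)
$$
*hold on $\mathcal G$ when $D=1$, and on $\mathcal G_{K_0}$ for every $D$.*

*Proof.* The second inequality is Cauchy–Schwarz. Suppose the first fails. Then $\mathbb E\|s_G-s_0\|_1/\mathcal D(G)\to0$ along a sequence of measures, which we replace by their normalized versions. We pass to subsequences freely.

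**Step 1: A limiting relation.** The loss is bounded, so compactness and Lemma 4 give $G\to G_0$. The weights are bounded below, so every $\Delta_i\to0$. We may assume that the cells are fixed and nonempty, and that for all $k$ and $i\in\mathbb V_k$,
$$
\frac{\sum_{j\in\mathbb V_k}\pi_j-\pi_k^0}{\pi_k^0\mathcal D}\to\alpha_k,\qquad
\frac{\sum_{j\in\mathbb V_k}\pi_j\Delta_j}{\pi_k^0\mathcal D}\to\beta_k,\qquad
\sqrt{\frac{\pi_i}{\pi_k^0\mathcal D}}\,\Delta_i\to\xi_i.
$$
By the definition of $\mathcal D$, these limits are not all zero. In a singleton cell $\xi_i=0$, because there $\pi_i\|\Delta_i\|^2/\mathcal D\le\|\Delta_i\|$.

Put $\psi_\eta=e^{a^\top\hat x}(f(v_\eta)-s_0)$, so that $Z_G(s_G-s_0)=\int\psi_\eta\,d(G-G_0)$. Expand to second order about the true atoms. The remainder is $o(\mathcal D)$, uniformly on $\mathbb X$. Dividing by $Z_{G_0}\mathcal D$ and passing to the limit gives
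$$
\sum_k\gamma_k^0\Big[p_k(x)\Big(f(v_k)-\sum_j\gamma_j^0f(v_j)\Big)+L_kf(v_k)\Big]=0,\tag{7}
$$
where $\gamma_k^0$ and $v_k$ are the true gate probabilities and logits, and
$$
p_k=\alpha_k+\beta_k^{\mathrm g}+\tfrac12\sum_{i\in\mathbb V_k}(\xi_i^{\mathrm g})^2,
$$
$$
L_k=\sum_{m<M}\Big(\beta_k^m+\sum_{i\in\mathbb V_k}\xi_i^{\mathrm g}\xi_i^m\Big)\partial_m+\tfrac12\sum_{i\in\mathbb V_k}\Big(\sum_{m<M}\xi_i^m\partial_m\Big)^2.
$$
Here $\partial_m$ differentiates $f$ in its $m$th logit. For a direction $\xi=(a,(c_m,b_m))$ we have written $\xi^{\mathrm g}=a^\top\hat x$ and $\xi^m=c_m+b_m^\top\hat x$.

**Step 2: All coefficients vanish.** By Lemma 3(a), identity (7) holds with $x$, the $v_k$ and the probability vector $\gamma^0$ varying independently. Boundary values of $\gamma^0$ are allowed by continuity.

Put all the mass of $\gamma^0$ on $k$. This gives $L_kf=0$. Take entry $m<M$ and send the other non-reference logits to $-\infty$:
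$$
\Big(\beta_k^m+\sum_{i\in\mathbb V_k}\xi_i^{\mathrm g}\xi_i^m\Big)\sigma'+\tfrac12\sum_{i\in\mathbb V_k}(\xi_i^m)^2\,\sigma''=0.
$$
Since $\sigma'$ and $\sigma''$ are linearly independent, all $\xi_i^m$ vanish, and then so do all $\beta_k^m$.

Next put mass $1/2$ on each of $j$ and $k$. This gives $(p_j-p_k)(f(v_j)-f(v_k))=0$, so all the $p_k$ coincide.

Since $K<2K_0$, some cell is a singleton. If $D=1$, its $p_k$ is affine. Hence the quadratic part $\frac12\sum_i(\xi_i^{\mathrm g})^2$ of every $p_k$ vanishes, and all $\xi_i=0$. If instead $G$ has $K_0$ atoms, all cells are singletons, and again all $\xi_i=0$.

Thus $\alpha_k$ and $\beta_k^{\mathrm g}$ do not depend on $k$. The normalization gives
$$
\sum_k\pi_k^0\alpha_k=0,\qquad\sum_k\pi_k^0\big(\alpha_k\,a_k^{0\top}\hat x+\beta_k^{\mathrm g}\big)=0,
$$
so they vanish too. This contradicts Step 1. ∎

For $D\ge2$ only, we use the following standard result.

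**Fact 1 (Łojasiewicz inequality; Bierstone and Milman, 1988, Theorem 6.4).** *Let $F_1,F_2$ be continuous subanalytic functions on a compact subanalytic set. If $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C|F_1|^\rho$ for some $C,\rho>0$.*

**Completion of the Proof.** On the event of Lemma 2, (1) gives $H^2(\widehat G_N)\le C\log N/N$.

Let $r(G)$ be the least radius for which $K_0$ closed balls cover the locations of $G$, and put $r_\kappa=r(\widehat G_N^{(\kappa)})$. For $\kappa>K_0$, two atoms share a ball, so $h_N^{(\kappa)}\le Cr_\kappa^2$. The weights are bounded below, so the two atoms actually merged lie within $Cr_\kappa$ of each other. Hence $r_{\kappa-1}\le Cr_\kappa$. Iterating gives
$$
S_N\le C\,r(\widehat G_N)^2.
$$

Normalization does not change $r$. If $D=1$, Lemma 5 therefore gives $r^2\le C\mathcal D\le CH$, which is the height bound with $\rho=1/2$. For $\kappa\ge K_0$, Lemma 1 and the triangle inequality give $H(\widehat G_N^{(\kappa)})\le H(\widehat G_N)+CS_N$. Applying Lemma 5 at level $\kappa$ gives the Voronoi rate.

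For general $D$, the function $r^2$ is continuous and semialgebraic on $\mathcal G_K$. The function $H^2$ is analytic near $\mathcal G_K$, being the integral of a jointly analytic function over the compact set $\mathbb X$. By Lemma 4, $H=0$ implies $r=0$. Fact 1 gives $r^2\le CH^{2\rho}$, as required. ∎

## Appendix B. Proof of Proposition 1

Take $P=1$, $M=2$ and $X$ uniform on $[0,1]$. By (1) and Lemma 2, with probability tending to one,
$$
\mathrm{DSC}_N^{(K_0)}-\mathrm{DSC}_N^{(K)}\ge2\omega_NH^2(\widehat G_N^{(K_0)})-C.\tag{8}
$$
It suffices to make the right side diverge.

For (a) and (b), we exhibit a measure $G_*$ with law $s_0$ whose level $K_0$ has a different law. Let $\mathbb T$ consist of the atoms of $G_0$ and $G_*$. The fitted class is then finite, so by Lemma 2, $G_*$ is a maximizer with probability tending to one. Selecting it makes the right side of (8) diverge. Write $[a,b]$ for the unit-weight atom with gate score $ax$ and logit $bx$.

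**(a) Replication.** We use the replication symmetry that Zhang and Zhang (2026) observed for Gaussian experts. Let
$$
G_0=[1,\sqrt2]+[0,\sqrt3],\qquad G_*=G_0+[11,\sqrt2]+[10,\sqrt3].
$$
Condition G holds, and the true order is $2$ by Lemma 4. Passing to $G_*$ multiplies both $U$ and $Z$ by $1+e^{10x}$, so $s_{G_*}=s_0$. The first two merges join the gate slopes $0,1$ and the gate slopes $10,11$. The two resulting atoms have the same expert, so their law is not $s_0$.

**(b) A constant expert.** Nguyen et al. (2024) identified constant experts as a source of degeneracy. Let
$$
G_0=2[1,0]+[0,1],\qquad G_*=[1,10]+[1,-10]+[0,1].
$$
The laws agree because $\sigma(10x)+\sigma(-10x)=2\sigma(0)$. The analytic function $s_0(1\mid x)$ tends to $0$ at $-\infty$ and to $1/2$ at $+\infty$, so the true order is $2$. The first merge gives $2[\frac12,\frac{11}2]+[1,-10]$. Its probability of class $1$ tends to $0$ at $+\infty$, so its law is not $s_0$.

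**(c) Quadratic gates.** We use Gauss–Hermite moment matching, as in Wu and Yang (2020) and Zhang and Zhang (2026). The five-point rule has nodes $z_l$ and positive weights $w_l$. It matches the standard normal moments through order nine, but not order ten. Hence
$$
\sum_{l=1}^5w_le^{z_lt-t^2/2}=1+c_0t^{10}+O(t^{11}),\qquad c_0\ne0.\tag{9}
$$

Take $K_0=5$, $K=9$ and any $G_0$ satisfying Condition G. Choose $N_j\uparrow\infty$ so fast that $\varepsilon_j=N_j^{-1/20}$ satisfies $N_j\varepsilon_{j+1}\to0$. Form $G_j$ by replacing the first true atom with five atoms that have the same expert, weights $\pi_1^0w_l$, and gate scores shifted by $\varepsilon_jz_lx-\varepsilon_j^2x^2/2$. Call these the atoms of scale $\varepsilon_j$. Let $\mathbb T$ be the closure of the set of atoms of $G_0,G_1,G_2,\dots$, and let $N=N_j$.

By (9), $s_{G_j}-s_0$ equals $N^{-1/2}$ times a fixed nonzero function, up to a uniform $o(N^{-1/2})$. By the central limit theorem, $N(\ell_N(G_j)-\ell_N(G_0))$ has a nondegenerate normal limit. It therefore exceeds $1$ with probability bounded away from zero.

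A measure with no atom of scale at least $\varepsilon_j$ lies within $O(\varepsilon_{j+1})$ of a fixed finite family. By Lemma 2 and $N\varepsilon_{j+1}\to0$, with probability tending to one all such measures satisfy $N(\ell_N(G)-\ell_N(G_0))<1$. So, with probability bounded away from zero, every maximizer contains an atom of scale at least $\varepsilon_j$.

By Lemmas 2 and 4, the normalized maximizers converge to $G_0$ in probability. Hence, with probability tending to one, level $K_0$ is reached by joining exactly the atoms that share an expert. All shifts of the $x^2$ coefficient are negative, so they cannot cancel. At level $K_0$, the difference $a_1-a_{K_0}$ is therefore at least $c\varepsilon_j^2$ from its true value. Normalization preserves this difference, and Lemma 5 gives
$$
H^2(\widehat G_N^{(K_0)})\ge c\varepsilon_j^4=cN^{-1/5}.
$$
With $\omega_N=N^{0.22}$, the right side of (8) diverges along $N_j$ on events of probability bounded away from zero. ∎
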